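# A SHORT PROOF OF PROBABILISTIC BOUNDED RELATIVE ERROR FOR HIGHLY RELIABLE MARKOVIAN SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider importance sampling with learned transition probabilities for a Markov chain on a fixed finite state space, whose cycles have vanishing probability as a rarity parameter $\varepsilon$ tends to zero. Tuffin and Ridder (2012) showed that the relative error is bounded in probability as $\varepsilon\to0$ if, with high probability, the learned transition probabilities are within a constant factor of the zero-variance ones. We give a short proof, made of a telescoping product, the pigeonhole principle and a geometric series. It needs only a one-sided comparison with the zero-variance probabilities, and no rate of decay for the cycles. As in the original proof, the bound holds for small enough $\varepsilon$. We show that neither this restriction nor the condition on cycles can be removed.

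## 1 INTRODUCTION

An estimator of a rare event probability has *bounded relative error* (BRE) if its standard deviation stays within a constant multiple of that probability as the event becomes rarer; see L'Ecuyer et al. (2010). When the *importance sampling* (IS) distribution is learned in a presimulation, the relative error is itself random. Tuffin and Ridder (2012) introduced *probabilistic bounded relative error* (P-BRE) for this situation. Their general sufficient conditions follow from a single change of measure, but they require a bound on the likelihood ratio of a whole sample. Their main result, Proposition 3, concerns Markov chains and requires a bound only for individual transitions. The difficulty is that a factor $K$ per transition may accumulate to $K^n$ on a path of $n$ steps.

BRE for highly reliable Markovian systems goes back to Shahabuddin (1994) and Nakayama (1996). L'Ecuyer and Tuffin (2011) established it for approximations of the zero-variance change of measure. Reijsbergen et al. (2018) did so for schemes built on the most likely, or *dominant*, paths to failure, when the transition probabilities have exact orders $\Theta(\varepsilon^r)$. The proof of Tuffin and Ridder follows L'Ecuyer and Tuffin. It bounds the relative second moment by an exponential moment of the path length under the learned measure, and compares that length with a geometric random variable. It must then show that the parameter of this variable tends to 1. For that step it refers to the analysis of dominant and non-dominant paths in the proof of Theorem 2 of L'Ecuyer and Tuffin (2011).

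This paper has two aims.

- We give a self-contained proof that avoids the geometric comparison and the dominant paths. Path lengths are controlled under the zero-variance measure instead of the learned one. That measure already includes the division by the rare event probability, and it leaves the probability of each cycle on a path to failure unchanged. The order of magnitude of the rare event probability is therefore never needed.
- We show that the statement cannot be extended to all $\varepsilon$, or to chains whose cycles keep a non-vanishing probability.

The ingredients are known. The zero-variance chain is a Doob $h$-transform, and the invariance of cycle probabilities under such a transform is classical. Its relevance to IS is the theme of Juneja (2001). The second moment is written as an expectation under the zero-variance measure in Ridder (2010). Counting paths, and using the fact that a long path must contain many unlikely pieces, goes back to Shahabuddin (1994). Our contribution is to apply that count to the zero-variance chain, where it is enough to prove the whole result.

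Section 2 gives the model and the definitions, and Section 3 the proof. Section 4 discusses the two restrictions, and Section 5 recovers the application to the $M/M/1/b$ queue.

## 2 MODEL AND PROBABILISTIC BOUNDED RELATIVE ERROR DEFINITION

The state space $\mathscr S=\{0\}\cup U\cup B$ is partitioned into a perfect state, the other up states, and the failed states. It does not depend on $\varepsilon$, and $s=|\mathscr S|\ge 2$ is finite. The nominal transition matrix is $p=p(\varepsilon)$; we usually omit the argument $\varepsilon$. The chain starts in $0$ and is stopped at $T=\inf\{n\ge1: X_n\in\{0\}\cup B\}$.

For a path $\mathbf x=(x_0,\dots,x_n)$ and a matrix $a$, write $|\mathbf x|=n$ and $a(\mathbf x)=\prod_{t=1}^{n}a_{x_{t-1}x_t}$. Let $\Pi$ be the set of paths with $x_0=0$, $x_1,\dots,x_{n-1}\in U$, $x_n\in B$ and $p(\mathbf x)>0$. We wish to estimate
$$\mu=\sum_{\mathbf x\in\Pi}p(\mathbf x)>0 .$$

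A *cycle* is a path of at least one step whose first and last states coincide and which has no other repetition. Let $\eta=\eta(\varepsilon)$ be the largest value of $p(\mathbf c)$ over the cycles $\mathbf c$ that occur as a segment of a path of $\Pi$, with $\eta=0$ if there are none. There are finitely many cycles, so the assumption of Tuffin and Ridder that cycles have probability $O(\varepsilon^\delta)$, for some $\delta>0$, implies $\eta(\varepsilon)\to0$.

For $i\in U$, let $\mu_i$ be the probability of reaching $B$ before $0$ from $i$. Put $\mu_0=0$, and $\mu_i=1$ for $i\in B$. The zero-variance transition probabilities are
$$q_{0j}=\frac{p_{0j}\,\mu_j}{\mu},\qquad q_{ij}=\frac{p_{ij}\,\mu_j}{\mu_i}\quad(i\in U,\ \mu_i>0).$$
Conditioning on the first step shows that each of these rows sums to 1. The other rows play no role and are set to zero. In particular, $0\le q_{ij}\le1$ for all $i,j$.

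On a path of $\Pi$, the states $0$ and $x_n\in B$ occur only once, and every intermediate state $i$ has $\mu_i>0$. Products of the $q_{ij}$ therefore telescope:
$$q(\mathbf x)=\frac{p(\mathbf x)}{\mu}\ \text{ for }\mathbf x\in\Pi,\qquad q(\mathbf c)=p(\mathbf c)\le\eta\ \text{ for every cycle $\mathbf c$ in a path of }\Pi. \tag{1}$$

When the chain is simulated with a transition matrix $\theta$, the IS estimator is $Z(\theta)=p(\mathbf X)/\theta(\mathbf X)$ if the stopped path $\mathbf X$ belongs to $\Pi$, and $Z(\theta)=0$ otherwise. It is unbiased if $\theta(\mathbf x)>0$ for all $\mathbf x\in\Pi$. Its relative error is then $\mathrm{RE}(\theta,\varepsilon)=\sqrt{\mathbb Var_\theta[Z(\theta)]}/\mu$. If it is biased we put $\mathrm{RE}(\theta,\varepsilon)=\infty$. A learning algorithm supplies a random matrix $\widehat\theta(\varepsilon)$, defined on a probability space with measure $\overline{\mathbb P}$.

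**Definition 1** The estimators $Z(\widehat\theta(\varepsilon))$ have *weak P-BRE as $\varepsilon\to0$* if for every $\alpha\in(0,1)$ there are $C<\infty$ and $\varepsilon_0>0$ such that
$$\inf_{0<\varepsilon<\varepsilon_0}\overline{\mathbb P}\big(\mathrm{RE}(\widehat\theta(\varepsilon),\varepsilon)\le C\big)>\alpha .$$

**Remark 1** Tuffin and Ridder write this infimum over all $\varepsilon>0$. However, they treat boundedness over all $\varepsilon$ and boundedness as $\varepsilon\to0$ as interchangeable, and their proof of Proposition 3 explicitly takes $\varepsilon$ small enough. Definition 1 is thus the conclusion their proof addresses. With the infimum over all $\varepsilon>0$ the proposition would be false (Example 1 below). The two readings agree if $\varepsilon$ runs through a sequence tending to zero and each relative error is almost surely finite, since a larger $C$ then covers the finitely many $\varepsilon\ge\varepsilon_0$.

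## 3 SUFFICIENT CONDITION FOR P-BRE

Tuffin and Ridder assume that, for every $\alpha$, there are constants $K_1,K_2>0$ such that for all $\varepsilon$
$$\overline{\mathbb P}\Big(K_1\le\max_{i,j:\,q_{ij}>0}\frac{q_{ij}(\varepsilon)}{\widehat\theta_{ij}(\varepsilon)}\le K_2\Big)>\alpha. \tag{2}$$
We use only the upper bound, so the following statement contains theirs.

**Proposition 1** Suppose that $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. Suppose also that for every $\alpha\in(0,1)$ there is a constant $K\ge1$ such that, for all sufficiently small $\varepsilon$,
$$\overline{\mathbb P}\big(q_{ij}(\varepsilon)\le K\,\widehat\theta_{ij}(\varepsilon)\text{ for all }i,j\big)>\alpha. \tag{3}$$
Then the estimators $Z(\widehat\theta(\varepsilon))$ have weak P-BRE as $\varepsilon\to0$.

*Proof.* Fix $\varepsilon$, $K\ge 1$ and a transition matrix $\theta$ with $q_{ij}\le K\theta_{ij}$ for all $i,j$. For $\mathbf x\in\Pi$ we have $\theta(\mathbf x)\ge K^{-|\mathbf x|}q(\mathbf x)>0$. Hence $Z(\theta)$ is unbiased and, by (1),
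$$1+\mathrm{RE}^2(\theta,\varepsilon)=\frac1{\mu^2}\sum_{\mathbf x\in\Pi}\frac{p(\mathbf x)^2}{\theta(\mathbf x)}=\sum_{\mathbf x\in\Pi}\frac{q(\mathbf x)^2}{\theta(\mathbf x)}\le\sum_{\mathbf x\in\Pi}K^{|\mathbf x|}q(\mathbf x). \tag{4}$$

Any $s$ consecutive steps of a path list $s+1$ states, so they contain a cycle. A path $\mathbf x\in\Pi$ with $ks\le|\mathbf x|<(k+1)s$ therefore contains $k$ cycles with no step in common. By (1), and because all entries of $q$ are at most 1, it satisfies $q(\mathbf x)\le\eta^k$. The number of such paths is at most $\sum_{n<(k+1)s}s^n\le s^{(k+1)s}$. With $\lambda=(sK)^s$, it follows that
$$1+\mathrm{RE}^2(\theta,\varepsilon)\le\sum_{k\ge0}\lambda^{k+1}\eta^k\le2\lambda\qquad\text{whenever }\lambda\eta\le\tfrac12. \tag{5}$$

Given $\alpha$, take $K$ from (3) at a level $\alpha'\in(\alpha,1)$. For all small enough $\varepsilon$ we have $\lambda\eta(\varepsilon)\le\frac12$, and so $\mathrm{RE}(\widehat\theta(\varepsilon),\varepsilon)\le\sqrt{2\lambda}$ with probability greater than $\alpha'$. $\square$

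**Remark 2** Inequality (5) is deterministic, which has three further consequences when $\eta(\varepsilon)\to0$.

- If the event in (3) holds for all $\varepsilon$ simultaneously with probability greater than $\alpha$, then so does the bound $\mathrm{RE}\le\sqrt{2\lambda}$ for all small $\varepsilon$. This is the *strong* P-BRE of Tuffin and Ridder, again as $\varepsilon\to0$.
- If $\theta_{ij}\ge c>0$ whenever $p_{ij}>0$, with $c$ independent of $\varepsilon$, we can take $K=1/c$. This recovers BRE for balanced failure biasing (Shahabuddin 1994).
- Since $\sum_{\mathbf x\in\Pi}q(\mathbf x)=1$, the term $k=0$ in (5) can be replaced by $K^{s-1}$. This gives $1+\mathrm{RE}^2\le K^{s-1}+2\lambda^2\eta$ when $\lambda\eta\le\frac12$. In particular, the relative error tends to zero if also $K=K(\varepsilon)\to1$.

## 4 NECESSITY OF THE RESTRICTIONS

Cycles of high probability are a known cause of infinite IS variance (Juneja and Shahabuddin 2001). In our setting this follows from the fact that (4) can be an equality.

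**Proposition 2** For every $\varepsilon$ and $K>1$ there is a transition matrix $\theta$, positive wherever $p$ is positive, such that $q_{ij}/\theta_{ij}=K$ whenever $q_{ij}>0$, and such that $\mathrm{RE}(\theta,\varepsilon)=\infty$ if $K\eta\ge1$. Consequently, if $\eta(\varepsilon)$ does not tend to zero, some deterministic family of matrices satisfies (2) but does not have weak P-BRE as $\varepsilon\to0$.

*Proof.* In each nonzero row of $q$, put $\theta_{ij}=q_{ij}/K$ when $\mu_j>0$. Spread the remaining mass $1-1/K$ evenly over the states with $\mu_j=0$, of which $0$ is one. In the other rows, let $\theta$ agree with $p$. This matrix has the stated support and ratios, and (4) holds with equality.

Suppose that $K\eta\ge1$. Choose a path $\mathbf x\in\Pi$ containing a cycle $\mathbf c$ with $p(\mathbf c)=\eta$. Each additional turn around $\mathbf c$ gives a new path of $\Pi$ and multiplies the corresponding term of (4) by $K^{|\mathbf c|}\eta\ge1$. The sum therefore diverges.

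For the last assertion, let $a=\limsup_{\varepsilon\to0}\eta(\varepsilon)>0$ and take $K=2/a$. The relative error is then infinite along a sequence of values of $\varepsilon$ tending to zero. $\square$

**Example 1** Let $U=\{1\}$, $B=\{2\}$ and
$$p_{01}=1,\qquad p_{11}=p_{12}=\varepsilon,\qquad p_{10}=1-2\varepsilon\qquad(0<\varepsilon\le\tfrac14),$$
with $p(\varepsilon)=p(\frac14)$ for larger $\varepsilon$. For $\varepsilon\le\frac14$ we have $q_{01}=1$, $q_{11}=\varepsilon$, $q_{12}=1-\varepsilon$ and $\eta=\varepsilon$.

The matrices of Proposition 2 with $K=4$ satisfy (2) with probability one for every $\varepsilon$, yet their relative error is infinite at $\varepsilon=\frac14$. So the conclusion cannot hold with the infimum over all $\varepsilon>0$.

Now replace $4$ by a finite but unbounded random variable $V>1$. Condition (2) still holds. For each $\varepsilon\le\frac14$, the relative error is infinite with probability at least $\overline{\mathbb P}(V\ge1/\varepsilon)>0$. So $\varepsilon_0$ in Definition 1 must be allowed to depend on $\alpha$. $\square$

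The same chain shows why it helps to measure path lengths under $q$.

**Example 2** In Example 1, let $\varepsilon\le\frac14$ and take $\theta_{01}=1$ and $\theta_{10}=\theta_{11}=\theta_{12}=\frac13$. The largest ratio $q_{ij}/\theta_{ij}$ is $3(1-\varepsilon)\in[\frac94,3)$. Thus (2) holds and Proposition 1 applies. Indeed,
$$1+\mathrm{RE}^2(\theta,\varepsilon)=\frac{3(1-\varepsilon)^2}{1-3\varepsilon^2}\le3 .$$
The original proof bounds this quantity by $\mathbb E_\theta[K_2^{2T}]$. Here that bound is infinite, because $\mathbb P_\theta(T=n)=\frac23\,3^{-(n-2)}$ for $n\ge2$ and $K_2^2>3$. The last step of that proof uses a lower bound on every ratio $q_{ij}/\theta_{ij}$, whereas (2) bounds only the largest ratio from below. The proof in Section 3 needs no lower bound. $\square$

## 5 $M/M/1/b$ MODEL

Let $\mathscr S=\{0,\dots,b\}$ and $B=\{b\}$ for a fixed $b\ge2$. For $0<\varepsilon<1$, put $p_{01}=1$, and $p_{i,i+1}=\varepsilon$, $p_{i,i-1}=1-\varepsilon$ for $1\le i<b$.

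Presimulate $n_1$ independent paths under $p$, and let $N_{ij}$ count the transitions $i\to j$ on those that end in $b$. The cross-entropy estimate is $\widehat\theta_{ij}=N_{ij}/\sum_kN_{ik}$ for $0\le i<b$. We take $\widehat\theta=p$ if no path ends in $b$. The next statement is Proposition 5 of Tuffin and Ridder, with the dependence of $n_1$ on $\varepsilon$ made explicit. As in their paper, no bound on the presimulation effort is claimed.

**Proposition 3** If $n_1=n_1(\varepsilon)$ grows fast enough as $\varepsilon\to0$, the cross-entropy estimators have weak P-BRE as $\varepsilon\to0$.

*Proof.* Every cycle in a path of $\Pi$ consists of one step up and one step down, so $\eta\le\varepsilon$.

Fix $\varepsilon$. For $1\le i<b$, let $G_i\in(0,\infty)$ be the expected number of visits to $i$ before $T$. By the Markov property, one presimulated path contributes on average $G_ip_{ij}\mu_j$ to $N_{ij}$, and hence $G_i\mu_i$ to $\sum_kN_{ik}$. The strong law of large numbers gives $\widehat\theta_{ij}\to q_{ij}$ almost surely as $n_1\to\infty$, a limit identified by Ridder (2010). Also $\widehat\theta_{01}=q_{01}=1$.

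Hence, for all large enough $n_1$, the inequalities $q_{ij}\le2\widehat\theta_{ij}$ hold for all $i,j$ with probability at least $1-\varepsilon$. With such a choice of $n_1(\varepsilon)$, condition (3) holds with $K=2$ whenever $\varepsilon<1-\alpha$, and Proposition 1 applies. $\square$

## REFERENCES

Juneja, S. 2001. "Importance Sampling and the Cyclic Approach". *Operations Research* 49 (6): 900–912.

Juneja, S., and P. Shahabuddin. 2001. "Fast Simulation of Markov Chains with Small Transition Probabilities". *Management Science* 47 (4): 547–562.

L'Ecuyer, P., J. H. Blanchet, B. Tuffin, and P. W. Glynn. 2010. "Asymptotic Robustness of Estimators in Rare-Event Simulation". *ACM Transactions on Modeling and Computer Simulation* 20 (1): Article 6.

L'Ecuyer, P., and B. Tuffin. 2011. "Approximating Zero-Variance Importance Sampling in a Reliability Setting". *Annals of Operations Research* 189 (1): 277–297.

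Nakayama, M. K. 1996. "General Conditions for Bounded Relative Error in Simulations of Highly Reliable Markovian Systems". *Advances in Applied Probability* 28:687–727.

Reijsbergen, D., P.-T. de Boer, W. Scheinhardt, and S. Juneja. 2018. "Path-ZVA: General, Efficient and Automated Importance Sampling for Highly Reliable Markovian Systems". *ACM Transactions on Modeling and Computer Simulation* 28 (3). arXiv:1806.11255.

Ridder, A. 2010. "Asymptotic Optimality of the Cross-Entropy Method for Markov Chain Problems". *Procedia Computer Science* 1 (1): 1571–1578. arXiv:1003.1950.

Shahabuddin, P. 1994. "Importance Sampling for the Simulation of Highly Reliable Markovian Systems". *Management Science* 40 (3): 333–352.

Tuffin, B., and A. Ridder. 2012. "Probabilistic Bounded Relative Error for Rare Event Simulation Learning Techniques". In *Proceedings of the 2012 Winter Simulation Conference*, edited by C. Laroque, J. Himmelspach, R. Pasupathy, O. Rose, and A. M. Uhrmacher. IEEE.
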